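# A short convergence proof for an explicit algorithm for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Bello Cruz and Iusem for their relaxed projection method in Hilbert spaces. The operator is continuous and monotone, the feasible set is given by a continuous convex inequality with a known Slater point, and the exogenous stepsizes are square summable but not summable. If solutions exist, the averaged iterates converge weakly to the strong limit of the projections of the unaveraged iterates onto the solution set. Otherwise their norms tend to infinity. The proof applies one inequality three times, and a single estimate gives the existence of both limits and their equality. We work under the original hypotheses that the operator and the subgradients are bounded on bounded sets, and remove them in a closing remark.

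**Keywords:** Ergodic convergence, Monotone variational inequalities, Relaxed projection method, Weak convergence.

**Mathematics Subject Classification (2020):** 47H05, 47J25, 65K15.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $T:\mathcal H\to\mathcal H$ is continuous and monotone, i.e. $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y$. A point $s\in C$ solves the variational inequality problem $\mathrm{VIP}(T,C)$ when

$$\langle T(s),x-s\rangle\ge0\qquad\forall x\in C. \tag{1}$$

We write $S$ for the set of solutions and $P_K$ for the orthogonal projection onto a closed convex set $K$.

The simplest iteration for this problem is $y^{k+1}=P_C(y^k-\lambda_kT(y^k))$. It may fail: if $T$ rotates the plane by a right angle and $C=\mathbb R^2$, every step from a nonzero point moves away from the solution. Korpelevich [11] dealt with this by evaluating $T$ twice per iteration. Bruck [8] kept the iteration and studied instead the weak convergence of the averages

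$$x^{k+1}=\frac1{\sigma_k}\sum_{j=0}^k\lambda_jy^j,\qquad \sigma_k=\sum_{j=0}^k\lambda_j. \tag{2}$$

See [14] and the survey [15] for related ergodic theorems.

### 1.1 Relaxed projection methods

Computing $P_C$ is usually an optimization problem in itself. For $C=\{x:g(x)\le0\}$ with $g$ convex, Fukushima [10] proposed projecting onto halfspaces obtained by linearizing $g$. Bello Cruz and Iusem [6] combined such projections with the averages (2), obtaining Algorithm A of Section 3.

Their main result, Theorem 2 of [6], assumes that a point $w$ with $g(w)<0$ is known, that $T$ and $\partial g$ are bounded on bounded sets, and that the exogenous stepsizes lie in $\ell_2\setminus\ell_1$. It states that either $S\ne\emptyset$ and $\{x^k\}$ converges weakly to $\lim_kP_S(y^k)$, or $S=\emptyset$ and $\|x^k\|\to\infty$.

After showing that $\{y^k\}$ is quasi-Fejér convergent to $S$ and that the weak cluster points of $\{x^k\}$ are solutions, the proof in [6] needs three further arguments:

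a) the distances $\operatorname{dist}(y^k,S)$ converge;

b) the projections $P_S(y^k)$ form a Cauchy sequence, by an argument going back to Baillon and Brézis [2];

c) their limit is the only weak cluster point of $\{x^k\}$, which is shown by averaging the inequalities that characterize these projections.

The splitting variant in [5] is analyzed in the same way, and the circumcentered variant in [4] relies on the same preliminary lemmas. For weak convergence alone there is a shorter route, through the ergodic Opial lemma of Brézis–Browder [7] and Passty [14]; see e.g. [12]. That lemma does not give the full theorem, because under its hypotheses the projections need not converge strongly (Remark 1).

### 1.2 The new proof

We reverse the order of the argument. Instead of constructing $\lim_kP_S(y^k)$ and comparing cluster points with it, we start from an arbitrary weak cluster point $\hat x$ of $\{x^k\}$ and bound $\|P_S(y^k)-\hat x\|$ directly. This estimate, (14) below, proves at once that the projections converge, that the cluster point is unique, and that the two limits agree. Steps (a)–(c) are no longer needed, and no result on quasi-Fejér or Opial sequences is quoted.

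Everything else comes from one inequality, (9), applied at the Slater point, at a feasible point and at a solution. The first application shows that $\sigma_k\to\infty$ whether or not solutions exist. This completes the case $S=\emptyset$, which [6] deduces from its Theorem 1, although that theorem assumes $S\neq\emptyset$.

The ingredients are known. Proposition 1, the one-step estimate (10) and the feasible averages used in Theorem 1 come from [6], and are proved again here. The telescoping argument is that of Bruck [8]. Identity (13) is the classical asymptotic center computation behind the ergodic Opial lemma; compare [7], Section 4 of [15] and Fact 3.3 of [1]. The simplification consists in evaluating this identity at the moving point $P_S(y^m)$.

Section 2 recalls two basic facts. Section 3 describes the algorithm and shows that it is well defined. Section 4 proves the convergence theorem.

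## 2 Preliminary results

A weak cluster point of a sequence is the weak limit of a subsequence. We use freely that bounded sequences have weak cluster points, that a bounded sequence with only one converges weakly, and that closed convex sets are weakly closed.

If $K$ is nonempty, closed and convex, then $P_K(y)$ satisfies $\langle y-P_K(y),x-P_K(y)\rangle\le0$ for all $x\in K$. Equivalently,

$$\|P_K(y)-x\|^2+\|P_K(y)-y\|^2\le\|y-x\|^2\qquad\forall x\in K. \tag{3}$$

The only lemma we need is due to Minty [13].

**Lemma 1.** *$S=\{s\in C:\langle T(x),x-s\rangle\ge0\ \ \forall x\in C\}$. In particular, $S$ is closed and convex.*

*Proof.* The inclusion $\subseteq$ follows from (1) and monotonicity. If $s$ belongs to the set on the right and $x\in C$, testing with $s+t(x-s)$ gives $\langle T(s+t(x-s)),x-s\rangle\ge0$ for $t\in(0,1]$. Letting $t\to0$ gives (1). Thus $S$ is the intersection of $C$ with a family of closed convex sets. □

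## 3 The relaxed projection algorithm

From now on $C=\{x\in\mathcal H:g(x)\le0\}$, where $g:\mathcal H\to\mathbb R$ is convex and continuous. For a finite convex function, continuity is equivalent to the existence of subgradients at every point, which is used in [6]. As in [6], we are given a point $w$ with $g(w)<0$, a constant $\theta>0$ and numbers $\beta_k>0$ with

$$\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty, \tag{4}$$

and we assume:

(B1) $\partial g$ is bounded on bounded sets.

(B2) $T$ is bounded on bounded sets.

Let $g^+=\max\{g,0\}$. For $y\in\mathcal H$ and $v\in\partial g(y)$, put

$$d(y):=\frac{g^+(y)\,\|y-w\|}{g^+(y)-g(w)},\qquad L(y,v):=\{x\in\mathcal H:g(y)+\langle v,x-y\rangle\le0\}.$$

The subgradient inequality gives $C\subseteq L(y,v)$.

**Algorithm A**

**Initialization step:** Take $z^0\in\mathcal H$, $x^0:=0$ and $\sigma_{-1}:=0$.

**Iterative step:** Set $y^{k,0}:=z^k$. As long as $d(y^{k,j})>\theta\beta_k$, choose $v^{k,j}\in\partial g(y^{k,j})$ and compute

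$$y^{k,j+1}:=P_{L(y^{k,j},\,v^{k,j})}(y^{k,j}). \tag{5}$$

Let $y^k$ be the first $y^{k,j}$ with $d(y^{k,j})\le\theta\beta_k$. Choose $v^k\in\partial g(y^k)$, put $C_k:=L(y^k,v^k)$, and define

$$\lambda_k:=\frac{\beta_k}{\max\{1,\|T(y^k)\|\}},\qquad z^{k+1}:=P_{C_k}\big(y^k-\lambda_kT(y^k)\big), \tag{6}$$

$$\sigma_k:=\sigma_{k-1}+\lambda_k,\qquad x^{k+1}:=\Big(1-\frac{\lambda_k}{\sigma_k}\Big)x^k+\frac{\lambda_k}{\sigma_k}\,y^k. \tag{7}$$

By induction, (7) gives (2).

In [6], $y^k$ is denoted by $\tilde y^k$, the loop is skipped when $g(z^k)\le0$, and the test uses $g$ in place of $g^+$. The iterates are the same: $d$ vanishes on $C$, and step (5) ends on the boundary of the halfspace, where $g\ge0$.

The algorithm in [6] also stops if $z^{k+1}=y^k$. In that case $y^k\in C_k$, so $g(y^k)\le0$, and (6) gives $\langle T(y^k),x-y^k\rangle\ge0$ on $C_k\supseteq C$. Hence $y^k\in S$. The convergence theorem concerns infinite sequences, so we omit this test.

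**Proposition 1.** *For every $k$,*

*i) the inner loop is finite,*

*ii) $\|y^k-x\|\le\|z^k-x\|$ for all $x\in C$,*

*iii) $\operatorname{dist}(y^k,C)\le\theta\beta_k$.*

*Proof.* By (3) and (5),

$$\|y^{k,j+1}-x\|^2+\|y^{k,j+1}-y^{k,j}\|^2\le\|y^{k,j}-x\|^2\qquad\forall x\in C. \tag{8}$$

i) Suppose that the loop is infinite. By (8) with $x=w$, we have $\|y^{k,j}-w\|\le\|z^k-w\|$ and $\|y^{k,j+1}-y^{k,j}\|\to0$ as $j\to\infty$. By (B1), $\{v^{k,j}\}_j$ is bounded. Since $y^{k,j+1}\in L(y^{k,j},v^{k,j})$,

$$g^+(y^{k,j})\le\|v^{k,j}\|\,\|y^{k,j+1}-y^{k,j}\|\to0.$$

Hence $d(y^{k,j})\to0$, contradicting $d(y^{k,j})>\theta\beta_k$.

ii) Iterate (8).

iii) Let $t=g^+(y^k)/(g^+(y^k)-g(w))\in[0,1)$. Then $g((1-t)y^k+tw)\le(1-t)g^+(y^k)+tg(w)=0$. Therefore $\operatorname{dist}(y^k,C)\le t\|y^k-w\|=d(y^k)\le\theta\beta_k$. □

## 4 Convergence analysis of Algorithm A

The assumptions of Section 3 remain in force. Put

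$$p^k:=P_C(y^k),\qquad\varepsilon_m:=\sum_{j=m}^\infty\beta_j^2,\qquad c(x):=1+2\theta\|T(x)\|.$$

Note that $\varepsilon_m\to0$ by (4). We begin with the inequality on which the analysis rests.

**Proposition 2.** *For all $x\in C$ and $k\ge m\ge0$,*

$$\|y^k-x\|^2\le\|y^m-x\|^2+c(x)\,\varepsilon_m+2\sum_{j=m}^{k-1}\lambda_j\langle T(x),x-p^j\rangle. \tag{9}$$

*Proof.* We have

$$\begin{aligned}\|y^{j+1}-x\|^2&\le\|y^j-\lambda_jT(y^j)-x\|^2\\&\le\|y^j-x\|^2+\beta_j^2+2\lambda_j\langle T(x),x-y^j\rangle\\&\le\|y^j-x\|^2+c(x)\beta_j^2+2\lambda_j\langle T(x),x-p^j\rangle.\end{aligned} \tag{10}$$

The first inequality follows from Proposition 1(ii) and (3) with $K=C_j$. The second uses $\lambda_j\|T(y^j)\|\le\beta_j$ and monotonicity. The third uses $\lambda_j\le\beta_j$ and Proposition 1(iii). Now sum over $j=m,\dots,k-1$. □

The next result does not assume that solutions exist.

**Theorem 1.** *$\sigma_k\to\infty$, and every weak cluster point of $\{x^k\}$ belongs to $S$.*

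*Proof.* Suppose that $\sigma:=\sup_k\sigma_k$ is finite, and let $R_n:=\max_{k\le n}\|y^k-w\|$. By (3), $\|p^j-w\|\le\|y^j-w\|$. Hence (9) with $x=w$ and $m=0$ gives

$$R_n^2\le\|y^0-w\|^2+c(w)\varepsilon_0+2\sigma\|T(w)\|R_n.$$

So $\{y^k\}$ is bounded, and by (B2) so is $\{T(y^k)\}$. Then $\sum_k\lambda_k=\infty$ by (4) and (6), a contradiction.

Next, let $q^{k+1}:=\sigma_k^{-1}\sum_{j=0}^k\lambda_jp^j\in C$. By (2), Proposition 1(iii) and $\lambda_j\le\beta_j$, we have $\|x^{k+1}-q^{k+1}\|\le\theta\varepsilon_0/\sigma_k\to0$. For any $x\in C$, (9) with $m=0$ gives

$$\langle T(x),x-q^{k+1}\rangle\ge-\frac{\|y^0-x\|^2+c(x)\varepsilon_0}{2\sigma_k}\to0.$$

A weak cluster point $\hat x$ of $\{x^k\}$ is also one of $\{q^k\}$. Thus $\hat x\in C$ and $\langle T(x),x-\hat x\rangle\ge0$ for all $x\in C$. By Lemma 1, $\hat x\in S$. □

We can now prove Theorem 2 of [6].

**Theorem 2.** *Let $T$ be continuous and monotone, and let $\{x^k\}$ and $\{y^k\}$ be generated by Algorithm A under the assumptions of Section 3.*

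*i) If $S=\emptyset$, then $\|x^k\|\to\infty$.*

*ii) If $S\ne\emptyset$, then $\{P_S(y^k)\}$ converges strongly to a point $x^*\in S$, and $\{x^k\}$ converges weakly to $x^*$.*

*Proof.* i) A bounded subsequence of $\{x^k\}$ would have a weak cluster point, which would lie in $S$ by Theorem 1.

ii) For $x=s\in S$, the sum in (9) is nonpositive by (1), so

$$\|y^k-s\|^2\le\|y^m-s\|^2+c(s)\varepsilon_m\qquad(k\ge m). \tag{11}$$

Hence $\{y^k\}$ and its averages $\{x^k\}$ are bounded. Taking the upper limit in $k$ and then the lower limit in $m$, we see that $\ell(s):=\lim_k\|y^k-s\|^2$ exists.

Let $\hat x$ be any weak cluster point of $\{x^k\}$. By Theorem 1, $\hat x\in S$. For $s\in S$, expanding the square and using (2) gives

$$\frac1{\sigma_k}\sum_{j=0}^k\lambda_j\big(\|y^j-s\|^2-\|y^j-\hat x\|^2\big)=\|\hat x-s\|^2+2\langle x^{k+1}-\hat x,\hat x-s\rangle. \tag{12}$$

Since $\sigma_k\to\infty$, the weight of any fixed initial block of terms tends to zero, so the left side tends to $\ell(s)-\ell(\hat x)$. The inner product tends to zero along a subsequence. Therefore

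$$\|\hat x-s\|^2=\ell(s)-\ell(\hat x)\qquad\forall s\in S. \tag{13}$$

Now take $s=u^m:=P_S(y^m)$, which exists by Lemma 1. Letting $k\to\infty$ in (11) and using $\|y^m-u^m\|\le\|y^m-\hat x\|$, we get

$$\|\hat x-u^m\|^2=\ell(u^m)-\ell(\hat x)\le\|y^m-\hat x\|^2-\ell(\hat x)+c(u^m)\varepsilon_m. \tag{14}$$

The sequence $\{u^m\}$ is bounded by (3), so $\{c(u^m)\}$ is bounded by (B2). Hence the right side of (14) tends to zero, and $u^m\to\hat x$ strongly.

Thus $x^*:=\lim_mu^m$ exists, and every weak cluster point of the bounded sequence $\{x^k\}$ equals $x^*$. □

The proof is complete. The two remarks below concern its hypotheses.

**Remark 1.** It matters that the error in (11) is uniform along $\{u^m\}$. Lemma 2(ii) of [6] asserts strong convergence of the projections even when the summable errors depend arbitrarily on the point, and in that generality it fails.

In $\ell_2$, take the unit vectors $e^k$ and the closed convex set $K=\{x:\sum_i|x_i|\le1\}$. For $x\in K$, the differences $\|e^{k+1}-x\|^2-\|e^k-x\|^2=2(x_k-x_{k+1})$ are absolutely summable. The Cesàro means of $\{e^k\}$ tend to $0\in K$, yet $P_K(e^k)=e^k$ does not converge strongly. Compare Example 2.15 of [1], and see [9] for the different types of quasi-Fejér sequences. The application in [6] is not harmed, since (B2) supplies the required uniformity.

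**Remark 2.** Proposition 1 and Theorems 1 and 2 remain true without (B1) and (B2). By continuity, there is a closed ball $B\subseteq C$, with center $w$ and radius $r>0$, on which $\|T\|\le M$ for some $M$.

We use a classical argument of Raik (cf. Proposition 5.10 of [3]). Suppose that $\|a^{j+1}-x\|^2\le\|a^j-x\|^2+\delta_j$ for all $x\in B$, where the $\delta_j\ge0$ are summable and independent of $x$. Choosing $x-w$ of length $r$ in the direction of $a^j-a^{j+1}$ (or $x=w$ if this vector is zero) gives

$$2r\|a^j-a^{j+1}\|\le\|a^j-w\|^2-\|a^{j+1}-w\|^2+\delta_j.$$

Summing over $j$ shows that $\{a^j\}$ converges strongly. The three uses of (B1) and (B2) can now be replaced as follows.

i) In Proposition 1, an infinite inner loop would converge strongly, by (8). The subdifferential of a continuous convex function is locally bounded, so $\{v^{k,j}\}_j$ would be bounded.

ii) In Theorem 1, the assumption $\sigma<\infty$ gave $R:=\sup_nR_n<\infty$ without (B2). By (10), the argument above applies to $\{y^j\}$ with $\delta_j=(1+2\theta M)\beta_j^2+2M(r+R)\lambda_j$. So $\{y^j\}$ converges strongly, and $\{T(y^j)\}$ is bounded by continuity.

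iii) In Theorem 2, for $s\in S$ and $x\in B$, (1) and monotonicity give

$$\langle T(s),x-w\rangle\le\langle T(s),x-s\rangle\le\langle T(x),x-s\rangle\le M(r+\|s-w\|).$$

Maximizing over $x\in B$ yields $r\|T(s)\|\le M(r+\|s-w\|)$, so $\{c(u^m)\}$ is bounded.
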